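# The Price of Irreversible Participation in Federated Learning with Local Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated algorithm Fed-PLT combines the Peaceman–Rachford splitting with local training and partial participation. With activations that are independent over time, it needs $O(\sqrt\kappa)$ rounds per digit of accuracy, where $\kappa$ is the condition number. We determine how far this guarantee extends when participation has memory. If cohorts of agents are activated by a Markov chain and there is no regularizer, the complexity under the best constant tuning is
$$\Theta\big(\sqrt\kappa+\omega\,\kappa^{3/4}\big),$$
where $\omega$ is the largest violation of detailed balance. The tuning covers the penalty, the local step-size, the number of local epochs and an added damping factor. The accelerated rate therefore survives exactly for reversible chains. We also prove an $O(\kappa^{3/4})$ bound for any finite irreducible chain and any convex regularizer, and show that with a regularizer it can be tight even for a reversible chain.

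**Index Terms.** Federated learning, partial participation, local training, Markov chains, lower bounds.

## I. Introduction

In federated learning a coordinator and $N$ agents train a shared model, and communication is usually the scarce resource. The algorithm Fed-PLT of Bastianello, Liu and Johansson [1] saves it in two ways. It runs the Peaceman–Rachford splitting (PRS) with each local proximal step replaced by $N_{\rm e}$ warm-started gradient steps, and it lets inactive agents keep their old variables.

The analysis in [1] uses activations that are i.i.d. over time. With accurate local solves it gives $O(\sqrt\kappa)$ rounds per digit. In practice availability has memory, since devices stay offline for long stretches or connect in turns. The authors of [1] identify more general activation models as a direction that their tools do not reach.

Our objective is to find the best guarantee available under Markovian participation. To give the method every chance, we multiply its auxiliary update by a damping factor $\alpha\in(0,1]$. Fed-PLT is the case $\alpha=1$, and $\alpha=1/2$ is its Douglas–Rachford version. The contributions are the following.

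1. For every irreducible chain on cohorts of agents, we prove the lower bound $\Omega(\sqrt\kappa/\alpha+\alpha\omega^2\kappa)$. It holds for every penalty and every number of local epochs, on quadratic costs in dimension at most four. In particular, any irreversibility removes all acceleration from the undamped algorithm.
2. We prove a matching upper bound for all smooth strongly convex costs and all $\alpha$ below a constant. Optimizing over $\alpha$ gives $\Theta(\sqrt\kappa+\omega\kappa^{3/4})$.
3. For composite problems and general Markovian activation, we prove an $O(\kappa^{3/4})$ bound. A smooth regularizer makes it tight for two alternating cohorts, where the complexity without a regularizer is $\Theta(\sqrt\kappa)$.

### A. Related works

FedSplit [2] brought the PRS to federated learning. Splitting methods with independently sampled blocks are analyzed in [1], [3], [4].

The closest result for dependent activations is by Chow, Wu and Yin [5], who study damped cyclic updates of a nonexpansive operator. For a $\zeta$-contraction, their Theorem 3.6 gives a decrease of order $(1-\zeta)^3$ per cycle. This means $O(\kappa^{3/2})$ cycles for the tuned PRS. Versions of ADMM driven by a Markov chain appear in [6], [7]. The analysis of Walkman [6] requires $\rho=O(1/L)$ in our notation, and its linear rate is for least squares. Gradient methods with cyclic participation are studied in [8], [9]. Sequential updates are also known to destabilize multi-block ADMM [10] and to slow down coordinate descent [11]. We are not aware of published matching bounds in $\kappa$ for splitting methods under Markovian participation.

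Several of our tools are borrowed. They are Poisson-equation correctors [12], the mean dynamics of Markov jump systems [13], and Lur'e-type terms in a Lyapunov function. Our general upper bound compares partial and full updates, as [5] does. Rotating trajectories were used as counterexamples in [14].

**Table I.** Rounds per digit for a fixed activation process. The first two rows use exact local solves.

| Reference | Participation | Problem | Complexity |
|---|---|---|---|
| [1] | i.i.d. | composite | $O(\sqrt\kappa)$ |
| [5] | cyclic | composite | $O(\kappa^{3/2})$ |
| This work | Markov, cohorts | no regularizer | $\Theta(\sqrt\kappa+\omega\kappa^{3/4})$ |
| This work | Markov | composite | $O(\kappa^{3/4})$, attained |

*Notation.* Bold letters stack the agents' variables, $\mathbf 1$ is the vector of ones, and $\mathrm i$ is the imaginary unit. We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and write $\langle a,b\rangle_\pi=\sum_s\pi_s\bar a_sb_s$. The positive constants $c,C$ may change from line to line.

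## II. Preliminaries

### A. Operator theory

Consider the problem
$$\bar x=\arg\min_{x\in\mathbb R^n}\ \sum_{i=1}^N f_i(x)+h(x),$$
where each $f_i$ is $\mu$-strongly convex and $L$-smooth, and $h$ is closed, convex and proper. Let $\kappa=L/\mu$. For $\rho>0$ and $\mathbf z\in\mathbb R^{nN}$, define
$$y=\operatorname{prox}_{\rho h/N}\Big(\frac1N\sum_i z_i\Big),\qquad v_i=2y-z_i. \tag{1}$$

**Lemma 1** (PRS; [1], [15], [16]). *The map $\mathbf z\mapsto\mathbf v$ is nonexpansive. Each $\operatorname{prox}_{\rho f_i}$ is firmly nonexpansive and is the gradient of a convex function. The map $2\operatorname{prox}_{\rho f_i}-I$ is Lipschitz with constant*
$$\zeta=\max_{a\in\{\mu,L\}}\frac{|1-\rho a|}{1+\rho a}.$$
*There is a unique $\bar{\mathbf z}$ at which $y=\operatorname{prox}_{\rho f_i}(v_i)$ for all $i$, and there $y=\bar x$.*

### B. Markov chains

Let $P$ be an irreducible transition matrix on $m\ge2$ states, possibly periodic, with stationary law $\pi$. Its time reversal is $\hat P_{ss'}=\pi_{s'}P_{s's}/\pi_s$. Its *irreversibility* is
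$$\omega=\max_{s,s'}|\pi_sP_{ss'}-\pi_{s'}P_{s's}|.$$
Let $t_{ss'}$ be the mean of the first positive time at which the chain started at $s$ visits $s'$, and let $t_{\max}=\max t_{ss'}$.

**Lemma 2** (Passage times; [17]). *The matrix $Z=(I-P+\mathbf 1\pi^\top)^{-1}$ exists, and*
$$\pi_{s'}t_{ss'}=1+(Z-I)_{s's'}-(Z-I)_{ss'}.$$

In particular $t_{ss}=1/\pi_s$. Using also $\pi^\top(Z-I)=0$, we see that $m$, $1/\pi_s$ and the entries of $Z-I$ are bounded by $t_{\max}$. Hats denote the same objects for $\hat P$.

## III. Problem Formulation

### A. Participation model

**Assumption 1** (Markovian participation). The sequence $(s_k)$ is a stationary chain with transition matrix $P$. The agents active in round $k$ form the set $A_{s_k}$, and every agent belongs to some $A_s$.

**Assumption 2** (Cohorts). The sets $A_s$ are nonempty and disjoint. We write $w_s=|A_s|/N$.

Assumption 2 includes a token that visits one agent per round, and groups of devices that connect in turns.

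### B. Algorithm

**Algorithm 1** (Damped Fed-PLT). In round $k$:

1. The coordinator computes $y$ from $\mathbf z_k$ by (1).
2. Each active agent starts from $x_{i,k}$ and takes $N_{\rm e}$ gradient steps of size $\gamma$ on $f_i(x)+\|x-v_i\|^2/(2\rho)$. The result is $x_{i,k+1}$.
3. Each active agent sets $z_{i,k+1}=z_{i,k}+2\alpha(x_{i,k+1}-y)$. Inactive agents change nothing.

A *tuning* is a choice of
$$\rho>0,\qquad 0<\gamma\le\frac{2}{L+\mu+2/\rho},\qquad N_{\rm e}\in\{1,2,\dots,\infty\}.$$
The largest $\gamma$ is the one that minimizes the local contraction factor, and $N_{\rm e}=\infty$ means exact solves. Local training contracts the distance to $\operatorname{prox}_{\rho f_i}(v_i)$ by the factor
$$\theta=\max_{a\in\{\mu,L\}}|1-\gamma(a+1/\rho)|^{N_{\rm e}}.$$

### C. Round complexity

Fix $\mu$, $L$ and the participation model. Given $\alpha$ and a tuning, let $\varrho$ be the supremum of
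$$\limsup_{k\to\infty}\big(\mathbb E\|\mathbf x_k-\bar{\mathbf x}\|\big)^{1/k}$$
over dimensions, costs and deterministic initial conditions. The *round complexity* is the infimum over tunings of $1/(1-\varrho)$, read as $+\infty$ when $\varrho\ge1$. We denote it by $K_{\rm sm}(\alpha)$ when only $h=0$ is allowed, and by $K_{\rm co}(\alpha)$ when every $h$ is allowed.

Constants in upper bounds depend only on $t_{\max}$. Constants in lower bounds depend only on $t_{\max}$ and $\min_sw_s$.

## IV. Convergence Analysis

The following result gives a condition valid for every chain, and a second one that exploits closeness to detailed balance.

**Proposition 1** (Convergence). *There is $c_0\in(0,1]$ with the following property. Let Assumption 1 hold, and let $\varepsilon=1-\zeta^2$, $\theta\le1/2$ and $\alpha\le c_0$. Suppose that either*

- *(a) $\alpha^2\le c_0\varepsilon$; or*
- *(b) Assumption 2 holds, $h=0$, $\alpha^2\theta^2\le c_0\varepsilon$ and $\alpha^2\omega^2(1+\rho L)\le c_0$.*

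*Then $\mathcal D_k=\|\mathbf x_k-\bar{\mathbf x}\|^2+\|\mathbf z_k-\bar{\mathbf z}\|^2$ satisfies*
$$\mathbb E\,\mathcal D_k\le\frac C\alpha\,(1-c\alpha\varepsilon)^k\,\mathcal D_0.$$

*Proof.* See Appendix A. ∎

**Corollary 1** (Upper bounds). *Under Assumption 1, $\inf_\alpha K_{\rm co}(\alpha)\le C\kappa^{3/4}$. If Assumption 2 also holds, then for all $\alpha\le c_0/2$,*
$$K_{\rm sm}(\alpha)\le C\big(\sqrt\kappa/\alpha+\alpha\omega^2\kappa\big).$$

*Proof.* For $\rho L\le\sqrt\kappa$ we have $\varepsilon=4\rho\mu/(1+\rho\mu)^2\ge\rho\mu$. For the first claim, apply (a) with $\rho L=\sqrt\kappa$ and $\alpha=c_0\kappa^{-1/4}$. For the second, apply (b) with $\rho L=\min\{\sqrt\kappa,\ c_0/(2\alpha^2\omega^2)\}$ and $\theta^2\le\min\{1/4,\varepsilon\}$. ∎

Both tunings can be realized with $N_{\rm e}=O(\sqrt\kappa\log 2\kappa)$.

## V. Lower Bounds

### A. Slow and unstable instances

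The next lemma shows that, in our instances, finite local training acts by replacing $\rho$ with an effective penalty $\beta\rho$.

**Lemma 3** (Hard instances). *Let Assumptions 1 and 2 hold, with $\kappa\ge4$. For every $\alpha\in(0,1]$ and every tuning there is $\beta\in(0,\sqrt2]$ such that $a_1=\beta\rho\mu$ and $a_2=1/(\beta\rho L)$ have the following properties.*

1. *If $a_1\le c$, then $\varrho\ge1-C\alpha a_1$.*
2. *If $a_2\le c$, then $\varrho\ge1-C\alpha a_2$.*
3. *If $\max\{a_1,a_2\}\le c\alpha^2\omega^2$, then $\varrho>1$.*
4. *If two equal cohorts alternate deterministically and $\max\{a_1,a_2\}\le c\alpha^2$, then $\varrho>1$ for composite problems.*

*All local costs are quadratic, with $n\le4$. Parts 1–3 use $h=0$, and part 4 uses a smooth $h$.*

*Proof.* See Appendix B. ∎

Parts 1 and 2 come from two slow motions. The common model moves slowly along a direction of low curvature, and the differences between the $z_i$ move slowly along a direction of high curvature. Tilting the Hessians by cohort-dependent angles of size $\eta$ couples the two motions into an oscillator. With exact solves, irreversibility feeds this oscillator at a rate of order $\alpha^2\omega\eta$, while its losses are of order $\alpha(\eta^2+a_1+a_2)$. Part 3 takes $\eta=c\alpha\omega$.

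### B. Complexity results

**Proposition 2** (Lower bounds). *Let Assumptions 1 and 2 hold, with $\kappa\ge C$. For every $\alpha\in(0,1]$,*
$$K_{\rm sm}(\alpha)\ge c\big(\sqrt\kappa/\alpha+\alpha\omega^2\kappa\big).$$
*For two equal alternating cohorts, moreover, $K_{\rm co}(\alpha)\ge c(\sqrt\kappa/\alpha+\alpha\kappa)$.*

*Proof.* Take a tuning with $\varrho<1$. Since $a_1a_2=1/\kappa$, the smaller of $a_1,a_2$ is at most $\kappa^{-1/2}$. Parts 1 and 2 of Lemma 3 give
$$\frac1{1-\varrho}\ge\frac{c}{\alpha\min\{a_1,a_2\}}=\frac{c\,\kappa}{\alpha}\max\{a_1,a_2\}.$$
The maximum is at least $\kappa^{-1/2}$. It exceeds $c\alpha^2\omega^2$ by part 3, and it exceeds $c\alpha^2$ in the setting of part 4. ∎

**Corollary 2** (Exact order). *Under the assumptions of Proposition 2,*
$$\inf_{0<\alpha\le1}K_{\rm sm}(\alpha)=\Theta\big(\sqrt\kappa+\omega\kappa^{3/4}\big).$$
*For two equal alternating cohorts $\omega=0$, yet $\inf_{0<\alpha\le1} K_{\rm co}(\alpha)=\Theta(\kappa^{3/4})$.*

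*Proof.* The lower bounds follow from Proposition 2, $\alpha\le1$ and the AM–GM inequality. The upper bounds follow from Corollary 1, with $\alpha=\min\{c_0/2,\ \omega^{-1}\kappa^{-1/4}\}$ in the smooth case. ∎

### C. Discussion

*1) The i.i.d. rate is fragile.* Take three equal cohorts. With probability $1-\delta$ draw the next cohort uniformly, and otherwise pass to the successor of the current one. Then $\omega=\delta/3$, and the participation probabilities do not depend on $\delta$. For every $\delta>0$, the complexity of Fed-PLT grows at least linearly in $\kappa$, and the best damping lowers the exponent only to $3/4$. No choice of $N_{\rm e}$ avoids this.

*2) Memory alone can be harmless.* A random walk on a connected undirected graph is reversible. For $h=0$ and accurate local training, one constant damping then gives convergence for every penalty, and complexity $O(\sqrt\kappa)$ after tuning.

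*3) Scope.* The lower bounds concern Algorithm 1 with constant parameters in the stated ranges. They do not cover, for example, a coordinator that freezes $y$ until every agent has answered once. We have not optimized the dependence on $t_{\max}$. The exact order remains open for general overlapping sets $A_s$, and for composite problems under general reversible chains.

## Appendix A. Proofs of Section IV

We prove Proposition 1. Measure $x_i,y,z_i,v_i$ from their values at the fixed point. By Lemma 1, the exact local update is then $\hat x_i=\nabla F_i(v_i)$, where $F_i$ is convex and $1$-smooth, $F_i(0)=0$ and $\nabla F_i(0)=0$. Put
$$g_i=v_i-\hat x_i,\qquad r_i=2(\hat x_i-y),\qquad e_i=x_i-\hat x_i,\qquad\delta=\frac1{1+\rho L}.$$
The vectors $\mathbf v,\mathbf g,\mathbf r$ are $2$-Lipschitz functions of $\mathbf z$ that vanish at $0$.

Fix a round with state $s=s_k$. A superscript $+$ denotes the next round, $\mathbb E_k$ conditions on $s_0,\dots,s_k$, and $\boldsymbol\Delta=\mathbf z^+-\mathbf z$. Note that $\mathbf x^+$ and $\mathbf z^+$ are determined by $s_0,\dots,s_k$.

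**1) Dissipation.** We have
$$\|z_i+r_i\|^2=\|2\hat x_i-v_i\|^2=\|v_i\|^2-4\langle\hat x_i,g_i\rangle.$$
This is at most $\zeta^2\|v_i\|^2$, and cocoercivity of $\nabla f_i$ gives $\langle\hat x_i,g_i\rangle\ge\|g_i\|^2/(\rho L)$. Averaging the two resulting bounds yields
$$2\langle z_i,r_i\rangle\le Q_i:=\|v_i\|^2-\|z_i\|^2-\tfrac\varepsilon2\|v_i\|^2-\delta\|g_i\|^2-\|r_i\|^2.$$
Since $\|\mathbf v\|\le\|\mathbf z\|$,
$$\sum_iQ_i\le-D,\qquad D:=\tfrac\varepsilon2\|\mathbf z\|^2+\delta\|\mathbf g\|^2+\|\mathbf r\|^2.$$
Let $S=D+\|\mathbf e\|^2$ and $\tilde e_i=x_i^+-\hat x_i$. For active agents, $\|\tilde e_i\|\le\theta\|e_i\|$ and $\Delta_i=\alpha(r_i+2\tilde e_i)$, so
$$\|z_i^+\|^2-\|z_i\|^2\le\alpha Q_i+4\alpha\theta\|z_i\|\|e_i\|+\|\Delta_i\|^2. \tag{2}$$
Also $\|\boldsymbol\Delta\|\le\alpha(\|\mathbf r\|+\|\mathbf e\|)\le C\alpha\sqrt S$.

**2) Averaging over the chain.** Let $p_i$ be the stationary probability that agent $i$ is active. Define the following bounded functions of the state:
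$$U_i(s)=\frac{1\{i\in A_s\}}{p_i},\qquad\varphi_i=Z(U_i-\mathbf 1),\qquad\psi_i=P\varphi_i=(Z-I)U_i.$$
They satisfy $U_i-\varphi_i=\mathbf 1-\psi_i$. Set
$$V=\sum_i\big(\|z_i\|^2/p_i+\alpha\varphi_i(s)Q_i\big).$$
Then (2) gives
$$\mathbb E_kV^+-V\le-\alpha D+\alpha\sum_i\psi_i(s)(Q_i^+-Q_i)+C\alpha\theta\|\mathbf z\|\|\mathbf e\|+C\alpha^2S. \tag{3}$$
The last three terms of $Q_i$ contribute to the sum in (3) at most
$$C\big(\varepsilon\|\mathbf z\|+\delta\|\mathbf g\|+\|\mathbf r\|+\|\boldsymbol\Delta\|\big)\|\boldsymbol\Delta\|\le C\alpha S.$$
Let $\mathcal M$ be the contribution of $\|v_i\|^2-\|z_i\|^2$. We claim that there is a function $\Psi$ with $|\Psi(\mathbf z)|\le C\|\mathbf z\|^2$ and
$$\mathcal M=\Psi(\mathbf z^+)-\Psi(\mathbf z)+O(\sqrt{c_0}\,S). \tag{4}$$
In case (a) take $\Psi=0$, because
$$|\mathcal M|\le C(\|\mathbf z\|+\|\boldsymbol\Delta\|)\|\boldsymbol\Delta\|\le C\alpha\varepsilon^{-1/2}S.$$

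**3) Proof of (4) in case (b).** Write $s(i)$ for the cohort of agent $i$, and set
$$a_{ij}=\psi_i(s(j))=(Z-I)_{s(j)s(i)}/\pi_{s(i)}.$$
Only the active cohort moves, so $\psi_i(s)\Delta_j=a_{ij}\Delta_j$. Since $Z-\hat Z=Z(P-\hat P)\hat Z$,
$$a_{ij}-a_{ji}=(Z-\hat Z)_{s(j)s(i)}/\pi_{s(i)}=O(\omega).$$
Here $y=\frac1N\sum_jz_j$ and $\|v_i\|^2-\|z_i\|^2=4\langle y,y-z_i\rangle$. Up to $O(\|\boldsymbol\Delta\|^2)$, therefore,
$$\begin{aligned}\frac{\mathcal M}4&=\frac1N\sum_{i,j}a_{ij}\langle2y-z_i,\Delta_j\rangle-\sum_ja_{jj}\langle y,\Delta_j\rangle\\
&=-\sum_{i,j}\frac{a_{ij}+a_{ji}}{2N}\langle z_i,\Delta_j\rangle+\sum_jb_j\langle y,\Delta_j\rangle+\sum_{i,j}\frac{a_{ij}-a_{ji}}{2N}\langle y-z_i,\Delta_j\rangle,\end{aligned}$$
where the $b_j$ are bounded and do not depend on the round.

The first sum is the increment of a quadratic form, up to $O(\|\boldsymbol\Delta\|^2)$. For the second, $\nabla F_j(v_j)=y+r_j/2$ shows that the increment of $\|y\|^2-F_j(v_j)$ is
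$$\langle y,\Delta_j\rangle-\tfrac12\langle r_j,v_j^+-v_j\rangle+O\big(\|y^+-y\|^2+\|v_j^+-v_j\|^2\big).$$
Summed over $j$, the terms after $\langle y,\Delta_j\rangle$ are $O(\alpha S)$ in absolute value. The third sum is $O(\alpha\omega\delta^{-1/2}S)$, because $y-z_i=g_i+r_i/2$. Thus (4) holds with
$$\Psi=-\frac2N\sum_{i,j}a_{ij}\langle z_i,z_j\rangle+4\sum_jb_j\big(\|y\|^2-F_j(v_j)\big).$$

**4) Local training error.** Let $n_i(s)$ be $2t_{\max}$ plus the mean waiting time from $s$ until agent $i$ is active. The waiting time is zero when $i\in A_s$.

If $i\notin A_s$, then $Pn_i(s)=n_i(s)-1$ and $\tilde e_i=e_i$. If $i\in A_s$, then $\theta^2Pn_i(s)\le\frac34t_{\max}\le n_i(s)-1$. Moreover $\|\mathbf e^+-\tilde{\mathbf e}\|\le\|\boldsymbol\Delta\|$. For small $c_0$, the function $\mathcal E=\sum_in_i(s)\|e_i\|^2$ therefore satisfies
$$\begin{aligned}\mathbb E_k\mathcal E^+-\mathcal E&\le-\|\mathbf e\|^2+C\big(\|\mathbf e\|\|\boldsymbol\Delta\|+\|\boldsymbol\Delta\|^2\big)\\&\le-\tfrac12\|\mathbf e\|^2+C_1\alpha^2D.\end{aligned} \tag{5}$$

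**5) Conclusion.** For small $c_0$, the function $\mathcal L=V-\alpha\Psi+\mathcal E/(2C_1\alpha)$ is comparable to $\|\mathbf z\|^2+\|\mathbf e\|^2/\alpha$. In both cases $\alpha\theta\le\sqrt{c_0\varepsilon}$, so
$$\alpha\theta\|\mathbf z\|\|\mathbf e\|\le C\sqrt{c_0}\,\big(\alpha D+\|\mathbf e\|^2/\alpha\big).$$
Combining (3)–(5) gives
$$\mathbb E_k\mathcal L^+-\mathcal L\le-\frac{\alpha D}2-\frac{\|\mathbf e\|^2}{4C_1\alpha}+C\sqrt{c_0}\Big(\alpha D+\frac{\|\mathbf e\|^2}\alpha\Big)\le-c\alpha\varepsilon\mathcal L$$
for small $c_0$. Iterating and using $\|\mathbf x-\mathbf e\|\le\|\mathbf z\|$ completes the proof. ∎

## Appendix B. Proofs of Section V

We prove Lemma 3. Mean passage times are lower semicontinuous in $P$. Given bounds on $t_{\max}$ and $1/\min_sw_s$, the data $(P,w,\alpha)$ with $\alpha\in[0,1]$ therefore range over a compact set on which $P$ is irreducible. This makes the expansions below uniform.

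Write $W=\operatorname{diag}(w)$, $\nu=W\pi$ and $\lambda=1+\alpha\sigma$, where $\sigma\ne0$ is a small complex number. Then
$$G:=(\lambda I-\hat P)^{-1}\hat P=\frac{\mathbf 1\pi^\top}{\alpha\sigma}+R,$$
where $R$ is analytic near $\sigma=0$ and takes there the value $R_0=\hat Z-I$. We have
$$R_0\mathbf 1=0,\qquad\pi^\top R_0=0,\qquad R_0(I-\hat P)=\hat P-\mathbf 1\pi^\top. \tag{6}$$
Define
$$Y=(I+2\alpha GW)^{-1},\qquad T=\operatorname{diag}(T_s),\qquad T_s=\frac1{1+\alpha G_{ss}}=\frac\sigma{\pi_s}(1+O(\sigma)).$$

### A. Expansions near $\lambda=1$

**1) The matrix $Y$ exists and is analytic at $\sigma=0$.** Every $u$ with $\pi^\top u=0$ has the form $(I-\hat P)g$. By (6) and Jensen's inequality,
$$2\operatorname{Re}\langle R_0u,u\rangle_\pi+\|u\|_\pi^2=\|g\|_\pi^2-\|\hat Pg\|_\pi^2\ge0.$$
Adding a multiple of $\mathbf 1$ to $u$ can only increase the left side. Hence $\mathcal A=I+2\alpha R_0W$ satisfies
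$$\operatorname{Re}\langle\mathcal Ad,d\rangle_\nu\ge\sum_s\nu_s(1-\alpha w_s)|d_s|^2\ge c\|d\|^2. \tag{7}$$
The equation $(I+2\alpha GW)d=\xi$ is equivalent to the following system in $(d,\upsilon)$:
$$(I+2\alpha RW)d+\upsilon\mathbf 1=\xi,\qquad2\nu^\top d=\sigma\upsilon.$$
At $\sigma=0$, a homogeneous solution has $\langle\mathcal Ad,d\rangle_\nu=0$, so it vanishes by (7). The system is thus invertible near $\sigma=0$, which proves the claim.

It also shows that $Y_0=Y(0)$ has kernel $\mathbb C\mathbf 1$, that $\nu^\top Y_0=0$, and that $Y_0\mathcal Ad=d$ whenever $\nu^\top d=0$. In particular,
$$\operatorname{adj}(2Y_0)=D_0\mathbf 1\nu^\top,\qquad c\le|D_0|\le C. \tag{8}$$

**2) The determinant of $2Y-T$.** Take $d_s=\sigma/(2\pi_s)$ and
$$\xi=(I+2\alpha GW)d=\mathbf 1+(I+2\alpha RW)d.$$
With $R_{\rm dg}$ the diagonal part of $R$,
$$(2Y-T)\xi=T(I+2\alpha R_{\rm dg}-2\alpha RW)d=O(\sigma^2).$$
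Multiplying by the adjugate and using (8) gives
$$\det(2Y-T)=D_0\,\mathfrak m\,\sigma^2+O(\sigma^3), \tag{9}$$
where, with $\Sigma=\sum_sw_s/\pi_s$ and by Lemma 2,
$$\begin{aligned}2\mathfrak m&=\Sigma+2\alpha\sum_{s,s'}w_sw_{s'}\frac{(R_0)_{s's'}-(R_0)_{ss'}}{\pi_{s'}}\\&=(1-2\alpha)\Sigma+\alpha\sum_{s,s'}w_sw_{s'}(\hat t_{ss'}+\hat t_{s's}).\end{aligned}$$
A trip from $s$ to $s'$ and back contains a return to $s$. Thus $\hat t_{ss'}+\hat t_{s's}\ge1/\pi_s$, and the left side equals $2/\pi_s$ when $s'=s$. Using $\alpha\le1$ and Cauchy–Schwarz,
$$2\mathfrak m\ge(1-\alpha)\Sigma+\alpha\sum_sw_s^2/\pi_s\ge1. \tag{10}$$

### B. Modes of the mean dynamics

Let $h=0$ and give the agents of cohort $s$ the cost $\frac12x^*H_sx$ on $\mathbb C$ or $\mathbb C^2$. Here $H_s$ is Hermitian with eigenvalues in $\{\mu,L/2\}$, so $\bar x=0$. For these eigenvalues $a$, the number $\chi(a)=1-\gamma(a+1/\rho)$ lies in $[0,1)$. Set
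$$M(a)=\frac{(1+\rho a)\chi^{N_{\rm e}}}{1-\chi^{N_{\rm e}}}=\frac\rho\gamma\,\frac{\chi^{N_{\rm e}}}{1+\chi+\dots+\chi^{N_{\rm e}-1}},\qquad k_s(a)=\rho a+\frac{M(a)}{1+G_{ss}},$$
with $M=0$ if $N_{\rm e}=\infty$. The second expression for $M$ increases with $\chi$, so $0\le M(L/2)\le M(\mu)$.

**Lemma 4** (Modes). *If $\xi\ne0$ satisfies*
$$[(2Y-T)\xi]_s+T_s\,k_s(H_s)\,\xi_s=0\quad\text{for all }s, \tag{11}$$
*then $\varrho\ge|\lambda|$.*

*Proof.* Initialize the agents of each cohort identically, and write $\Xi_k=(\mathbf x_k,\mathbf z_k)$. The update in state $s$ is a complex-linear map $\mathcal B_s$. By the Markov property,
$$\mathbb E[\Xi_{k+1}\mid s_{k+1}=s]=\sum_{s'}\hat P_{ss'}\mathcal B_{s'}\,\mathbb E[\Xi_k\mid s_k=s']. \tag{12}$$
Let $d=Y\xi$. Define $\Xi(s)$ by giving cohort $s'$ the variables
$$x=\frac{G_{ss'}\,\xi_{s'}}{1+G_{s's'}},\qquad z=2\alpha G_{ss'}d_{s'}.$$
At $\Xi(s)$ the coordinator computes $y=2\alpha(GWd)_s=\xi_s-d_s$. Cohort $s$ then has $v=2\xi_s-2d_s/T_s$. Its local training is described by
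$$v=(I+\rho H_s)x^++M(H_s)(x^+-x),$$
and (11) says exactly that $x^+=\xi_s$. So $\mathcal B_s$ adds $\xi_s/(1+G_{ss})$ to the $x$ of cohort $s$, and $2\alpha d_s$ to its $z$.

Since $\hat P(G+I)=\lambda G$, the family $\Xi(\cdot)$ is an eigenvector of (12) with eigenvalue $\lambda$. Its $\mathbf x$-part is nonzero because $G_{ss}\ne0$. Starting from $\Xi(s_0)$ therefore gives $\mathbb E\|\mathbf x_k\|\ge c'|\lambda|^k$ for some $c'>0$. This expectation is at most the sum of those obtained from the $m$ deterministic starts $\Xi(s)$, so one of these has rate at least $|\lambda|$. ∎

We now choose
$$\beta=\big(\mathfrak m+\alpha M(\mu)\Sigma\big)^{-1/2},\qquad\sigma=\beta\tau.$$
By (10), $\beta\le\sqrt2$, and clearly $\alpha M(\mu)\beta^2\le1$. We have
$$T_sk_s(a)=\rho a\,\frac\sigma{\pi_s}(1+O(\sigma))+\alpha M(a)\frac{\sigma^2}{\pi_s^2}(1+O(\sigma)), \tag{13}$$
where the $O(\sigma)$ factors do not depend on $a$. Let
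$$E=2Y-T+\operatorname{diag}\big(T_sk_s(\mu)\big).$$
Suppose that $\eta$ is small, $a_1\le\eta$, $\tau=O(\eta)$, and $X$ is a matrix of norm $O(\eta^2)$. Expanding the determinant to first order around $2Y-T$, and using (8), (9) and (13), we get
$$D_0^{-1}\det(E+X)=\tau^2+a_1\tau+\nu^\top X\mathbf 1+O(\eta^3). \tag{14}$$

### C. Proof of Lemma 3, parts 1 and 2

For part 1 take $H_s=\mu$, so that (11) reads $E\xi=0$. Apply (14) with $X=0$ and $\eta=a_1$. By Rouché's theorem there is a zero with $|\tau+a_1|<a_1/2$. Lemma 4 gives $\varrho\ge1-C\alpha a_1$.

For part 2 take $H_s=L/2$ and $\sigma=2\varsigma/(\rho L)=2\beta a_2\varsigma$. For bounded $\varsigma$, (13) shows that the matrix in (11) is
$$2Y_0+\varsigma\operatorname{diag}(\pi)^{-1}+O(a_2).$$
Without the error term, its determinant is a polynomial of degree $m\ge2$. It has bounded coefficients and leading coefficient at least $1$, and by (8) it equals $D_0\varsigma+O(\varsigma^2)$ near zero. It therefore has one zero in a small disc $|\varsigma|\le c$ and all $m$ zeros in a large disc $|\varsigma|\le C$, and it is bounded away from zero on both boundary circles.

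For small $a_2$, Rouché's theorem gives a zero of the true determinant between the circles. Lemma 4 gives $\varrho\ge1-C\alpha a_2$. ∎

### D. Proof of Lemma 3, part 3

**1) Choice of the tilt.** Let $g$ equal $1$ and $\mathrm i$ at two states attaining $\omega$, and $0$ elsewhere. Put
$$u=(I-\hat P)g,\qquad d=W^{-1}u,\qquad b=\mathcal Ad.$$
Then $\nu^\top d=0$, so $Y_0b=d$. Also $c\le\|d\|\le C$, because $\hat Zu=g-\mathbf 1\pi^\top g$. By (6),
$$\Gamma:=\langle b,Y_0b\rangle_\nu=\|d\|_\nu^2+2\alpha\langle\hat Pg,\ g-\hat Pg\rangle_\pi.$$
Inequality (7) gives $c\le|\Gamma|\le C$. Since $|\operatorname{Im}\langle\hat Pg,g\rangle_\pi|=\omega$,
$$|\operatorname{Im}\Gamma|=2\alpha\omega. \tag{15}$$

**2) The instance.** Let $\eta$ be small and suppose that $a_1,a_2\le\eta^2$. On $\mathbb C^2$ take
$$H_s=\mu I+\Big(\frac L2-\mu\Big)\frac{q_sq_s^*}{\|q_s\|^2},\qquad q_s=(-\eta\bar b_s,\ 1)^\top.$$
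Write $\xi_s=(\xi_s',\xi_s'')$, $B=\operatorname{diag}(b)$ and
$$J=\operatorname{diag}\left(\frac{\|q_s\|^2}{T_s\,(k_s(L/2)-k_s(\mu))}\right).$$
With an auxiliary vector $\phi$, equation (11) becomes
$$E\xi'=\eta B^*\phi,\qquad E\xi''=-\phi,\qquad J\phi=\xi''-\eta B\xi'.$$

Let $\tau_0=\eta\sqrt{-2\Gamma}$, taking the root with nonnegative real part, and consider the disc $|\tau-\tau_0|\le|\tau_0|/2$. There, by (13), the denominators in $J$ have modulus at least $c\eta/a_2-C\eta^2\ge c/\eta$. Hence $J$ is analytic and $O(\eta)$, while $E=2Y_0+O(\eta)$. Eliminating $\phi$ gives $\xi''=\eta(I+JE)^{-1}B\xi'$ and
$$(E+X)\xi'=0,\qquad X=\eta^2B^*E(I+JE)^{-1}B=2\eta^2B^*Y_0B+O(\eta^3).$$

**3) The unstable root.** By (14),
$$D_0^{-1}\det(E+X)=\tau^2-\tau_0^2+O(\eta^3). \tag{16}$$
For a large constant $C_2$ and small $\eta$, Rouché's theorem gives exactly one zero with $|\tau-\tau_0|<C_2\eta^2$. Taking imaginary parts in $\tau_0^2=-2\Gamma\eta^2$ shows that
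$$\operatorname{Re}\tau_0\ge\frac{\eta\,|\operatorname{Im}\Gamma|}{\sqrt{2|\Gamma|}}.$$
Choose $\eta=c|\operatorname{Im}\Gamma|$ with $c$ small. The zero then has positive real part, so $|\lambda|>1$. Lemma 4 and (15) conclude the proof. ∎

### E. Proof of Lemma 3, part 4

Now $m=2$, $P$ swaps the two states, and $w_s=1/2$. We construct a regularizer that acts as a complex gain along one trajectory. On $\mathbb C^2$ let
$$h_0(u)=\frac12\|u\|^2+\delta_0\frac{\operatorname{Im}(\bar u_1^2u_2^2)}{\|u\|^2},\qquad h_0(0)=0.$$
The fraction is homogeneous of degree two and smooth away from $0$, so its gradient is Lipschitz. Fix an absolute $\delta_0>0$ small enough that $h_0$ is convex. At points with $u_2=\pm u_1$, differentiation gives
$$\nabla h_0(u)=\big((1-\mathrm i\delta_0)u_1,\ (1+\mathrm i\delta_0)u_2\big).$$
Take $h(y',y'')=(N/\rho)\,h_0(\ell y',y'')$, with $\ell\in\mathbb C$ to be chosen. Consider the linear coordinator that multiplies the two coordinates of $\frac1N\sum_iz_i$ by
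$$j'=\frac1{1+|\ell|^2(1-\mathrm i\delta_0)},\qquad j''=\frac1{2+\mathrm i\delta_0}.$$
Whenever its output satisfies $y''=\pm\ell y'$, that output meets the optimality condition of $\operatorname{prox}_{\rho h/N}$, so it agrees with the true coordinator.

**1) The linear system is unstable.** Use the costs of part 3 with $b=(1,-1)$, and let $|\ell|\le\eta$ and $a_1,a_2\le\eta^2$. In a coordinate with gain $j$, the only change to Lemma 4 is that $Y$ becomes $Y_j=(I+2\alpha jGW)^{-1}$. This matrix acts by
$$Y_j\mathbf 1=\frac{\sigma}{\sigma+j}\,\mathbf 1,\qquad Y_jb=\frac{\lambda+1}{\lambda+1-\alpha j}\,b.$$
Write $E_j=E+2(Y_j-Y)$. The elimination in part 3 now gives $(E+X)\xi'=0$, with
$$X=2(Y_{j'}-Y)+\eta^2BE_{j''}(I+JE_{j''})^{-1}B.$$
For $|\tau|$ of order $\eta$, the first term is $O(\eta^2)$ and maps $\mathbf 1$ to a vector of size $O(\eta^3)$. Therefore (16) holds with
$$\Gamma=\frac1{2-\alpha j''},\qquad|\operatorname{Im}\Gamma|\ge c\alpha.$$
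For $\eta=c\alpha$ we obtain a root with $|\lambda|>1$. It is the only zero in its disc, so it depends continuously on $|\ell|\in[0,\eta]$.

**2) The trajectory is admissible.** Both $\mathbf 1$ and $b$ are eigenvectors of $E+X$, and the eigenvalue for $b$ is $4/(2-\alpha)+O(\eta)\ne0$. Hence we may take $\xi'=\mathbf 1$, which gives $\xi''=\eta(1+O(\eta))b$. The coordinator outputs in the two states are
$$(I-Y_{j'})\xi'=y'\,\mathbf 1,\qquad(I-Y_{j''})\xi''=y''\,b,$$
with $y'=1+O(\eta)$ and $|y''|\le\eta/3+O(\eta^2)$.

Thus $|\ell|\mapsto|y''/y'|$ maps $[0,\eta]$ continuously into itself and has a fixed point. At this point set $\ell=y''/y'$.

Given $s_0$ the chain is deterministic, so $\Xi_k=\lambda^k\Xi(s_k)$ is an exact trajectory of the linear system. Its coordinator outputs satisfy $y''=\pm\ell y'$, so it is also a trajectory of Algorithm 1 with regularizer $h$. The minimizer is $0$, and the algorithm started at $\Xi(1)$ follows this growing trajectory with probability $1/2$. Hence $\varrho\ge|\lambda|>1$. ∎
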